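# THE SMALLEST SURFACE THROUGH MANY CONTOURS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We extend the Beardwood–Halton–Hammersley theorem from random points to random closed contours of any dimension $j\leqslant k-2$ in $k$-dimensional space, a generalization proposed by those authors. Contours and surfaces are taken modulo 2, with no restriction on genus or orientability. Let $n$ contours be drawn independently from one law, of finite mean measure, which is confined to a bounded region or satisfies a tail condition. Then the least area spanning them, divided by $n^{1-1/(k-j)}$, converges with probability one to an integral involving only their local density and directions. This holds for three meanings of 'spanning', which reduce at $j=0$ to the travelling-salesman tour, Steiner's network and the shortest matching. We bound the constants of proportionality, and show that for soap films in three dimensions the constant does depend upon the directions.

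A tangle of wire loops, dipped in soap solution, comes out carrying a film. Even for one loop the least possible area of the film can seldom be written down, and for a thousand loops an exact answer is out of reach. One may nevertheless hope for a simple approximate answer, because most of the film ought to consist of narrow ribbons running between neighbouring wires. Its area should then be governed by the quantity of wire in each part of space, and hardly at all by the way in which the loops are knotted or linked.

One dimension lower, this hope is fulfilled by the theorem of Beardwood, Halton and Hammersley (**3**). Let $P_1,P_2,\ldots$ be independent points with a common law on a bounded part of $k$-dimensional space, $k\geqslant2$, and let $p$ be the density of the absolutely continuous component of the law. They proved that the length of the shortest closed path through the first $n$ points satisfies

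$$\lim_{n\to\infty}n^{-(k-1)/k}\,l(P_1,\ldots,P_n)=\beta_kk^{\frac12}\int p^{(k-1)/k}\,dv \tag{1}$$

with probability one. They regarded (1) as the first case of a general problem, in which the points become a random $j$-dimensional set and the path becomes the smallest $(j+1)$-dimensional set spanning it. They left open both the formulation and the solution. We shall formulate the problem and prove the corresponding form of (1).

Throughout, $0\leqslant j\leqslant k-2$ and

$$c=k-j,\qquad q=(c-1)/c.$$

We write $v$ for Lebesgue measure, $v_m$ for $m$-dimensional Hausdorff measure, and $\mathscr E$ for expectation. Sets are added by taking their symmetric difference, and $\partial$ is the boundary modulo 2 in Fleming's sense (**5**). A *contour* is a bounded, countably $j$-rectifiable set $\Gamma$ with $v_j(\Gamma)<\infty$ and $\partial\Gamma=0$. When $j=0$ we mean a finite set with an even number of points. Simple closed rectifiable curves, closed polyhedra and closed smooth manifolds are contours. A *surface* is a bounded, countably $(j+1)$-rectifiable set whose *area* $v_{j+1}$ is finite.

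Given contours $\boldsymbol\Gamma^n=\Gamma_1,\ldots,\Gamma_n$, we consider three least areas:

$$\left.\begin{aligned}
A^{\rm f}(\boldsymbol\Gamma^n)&=\inf\{v_{j+1}(S):\ \partial S=\Gamma_1+\dots+\Gamma_n\},\\
A^{\rm s}(\boldsymbol\Gamma^n)&=\inf\{v_{j+1}(S_1\cup\dots\cup S_n):\ \partial S_i=\Gamma_i\},\\
A^{\rm t}(\boldsymbol\Gamma^n)&=\inf\{v_{j+1}(S_0)+2v_{j+1}((S_1\cup\dots\cup S_n)\setminus S_0):\ \partial S_i=\Gamma_i,\ \partial S_0=0\}.
\end{aligned}\right\} \tag{2}$$

The first is the soap-film problem of Plateau and Douglas, with films of every genus admitted, orientable or not. In the second, which is of Reifenberg's type (**11**), each contour must bound separately but shared sheets are counted once. In the third the whole must also be a closed surface, and a sheet may be covered twice to make it so. If $j=0$ and $\Gamma_i$ consists of $P_i$ and a fixed depot, then $A^{\rm t}$ is exactly the length of the salesman's tour and $A^{\rm s}$ is that of Steiner's network. For $j=0$, $A^{\rm f}$ is the length of a shortest matching. The letter $A$ will stand for any one of the three.

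There is first an elementary bound. If the contours lie in a ball of radius $D$, then

$$A(\boldsymbol\Gamma^n)\leqslant CD^{k/c}\Big\{\sum_{i=1}^nv_j(\Gamma_i)\Big\}^q, \tag{3}$$

where $C$ depends only on $k$.

Now let $\Gamma_1,\Gamma_2,\ldots$ be independent random contours with a common law, such that $\mathscr Ev_j(\Gamma_1)<\infty$. A *direction* is a $j$-dimensional linear subspace, and a contour has a tangent direction $\tau_x$ at almost all of its points $x$. Define a finite measure $\mu$, and probability laws $\nu_x$ on the directions, by

$$\mathscr E\int_{\Gamma_1}f(x,\tau_x)\,dv_j=\iint f(x,\tau)\,\nu_x(d\tau)\,\mu(dx). \tag{4}$$

Thus $\mu$ gives the expected quantity of contour in each region, and $\nu_x$ describes the directions in which it passes $x$. Let $p$ be the density of the absolutely continuous component of $\mu$. We assume that

$$\int_1^\infty r^{j/c}\,[\mu\{|x|>r\}]^q\,dr<\infty. \tag{5}$$

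This is automatic for contours confined to a bounded region, and it holds whenever $\mu$ has a finite moment of some order exceeding $k/(c-1)$.

Our main result is the following. *There is a function $\beta(\nu)$, determined by $k$, $j$ and the choice made in* (2), *such that under these hypotheses*

$$\lim_{n\to\infty}n^{-q}A(\boldsymbol\Gamma^n)=\int\beta(\nu_x)\,[p(x)]^q\,dv<\infty \tag{6}$$

*with probability one.* The integrand also shows where the area lies. With probability one, for any spanning surfaces whose areas are within $o(n^q)$ of the least, the distribution of area divided by $n^q$ converges weakly to $\beta(\nu_x)p^q\,dv$.

No smoothness is required of the contours or of their law, and the singular component of $\mu$ has no effect on the limit. When $j=0$ there is only one direction, and (6) for $A^{\rm t}$ gives (1).

Two other cases deserve notice. Suppose that a convex body of volume $V$ is crossed by independent, uniform and isotropic random $j$-flats, each closed up along the boundary of the body by a piece of bounded measure. If $V'$ is the total measure of the flats inside the body, (6) becomes

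$$A\sim\beta\,V^{1/c}\,V'^{\,(c-1)/c}, \tag{7}$$

with a constant independent of the shape of the body. This relates the three measures in terms of which the problem was posed in (**3**). Secondly, the many contours may be replaced by one long one. If $k\geqslant3$ and the independent points $P_i$ have a common density on a bounded set, (6) holds for the least film $A^{\rm f}$ on the closed polygon $P_1P_2\ldots P_nP_1$. Here $p$ and $\nu_x$ are calculated by putting the segment $P_1P_2$ for $\Gamma_1$ in (4).

We cannot evaluate $\beta(\nu)$, but for every $\nu$

$$\frac{(1/c)!\,[(\frac12c)!]^{1/c}}{2\pi^{\frac12}}\leqslant\beta(\nu)\leqslant C, \tag{8}$$

and the lower bound may be doubled for $A^{\rm t}$. For soap films in ordinary space it equals $\frac14$. If $\nu$ is concentrated on one direction, $\beta(\nu)$ is the constant of the corresponding problem for points in $c$ dimensions. One might suppose that $\beta$, like the lower bound, is the same for all $\nu$. This is false already for $A^{\rm f}$ with $k=3$, $j=1$: suitably chosen nearly parallel wires need strictly more film than parallel wires of the same density. Hence the directions cannot in general be omitted from (6).

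Later work on (1) has dealt mainly with points. Papadimitriou (**9**) treated matchings. Steele (**14**), Rhee (**12**), and Redmond and Yukich (**10**) developed general theories of subadditive functionals of point sets. Yao (**18**) and Rhee (**13**) gave sufficient conditions for unbounded laws, and Su (**15**) has recently obtained Gaussian fluctuations in the plane. We claim nothing new about the tour through independent points.

Two papers come closer to the case $j\geqslant1$. Yukich (**19**) approached the question raised in (**3**) through minimal triangulations and their three-dimensional analogue, the random data still being points. Manin (**6**) studied random polygons, flats and great spheres, spanned by oriented surfaces. Extending the matching theorem of Ajtai, Komlós and Tusnády (**1**), he found the least area up to constant factors: its order is $n^q$ when $c\geqslant3$, but $(n\log n)^{\frac12}$ when $c=2$. Orientation can therefore change even the order of growth. We know of no earlier limit formula for random contours with $j\geqslant1$. Our results do not cover oriented surfaces, surfaces of prescribed genus, or the case $j=k-1$.

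For the proofs it is convenient to write all three problems as one, by allowing coefficients in a finite normed group $G$. Marchese and Massaccesi (**7**) used this idea for Steiner's problem. We choose $G$ and labels $g_i\in G$ as follows.

- For $A^{\rm f}$, take $G=\mathbb Z_2$ and $g_i=1$, of norm 1.
- For $A^{\rm s}$, take $G=\mathbb Z_2^n$ with basis $g_1,\ldots,g_n$, every non-zero element having norm 1.
- For $A^{\rm t}$, take $G=\mathbb Z_2^{n+1}$ with basis $g_0,\ldots,g_n$. A non-zero element has norm 1 if it involves $g_0$, and norm 2 otherwise.

A *chain* means a compactly supported flat chain of finite mass with coefficients in $G$. It is a rectifiable set carrying a coefficient at each point. Its mass measure $\|S\|$ is Hausdorff measure weighted by the norm of the coefficient, and $M(S)$ is its total mass. The restriction of $S$ to a Borel set $\mathfrak E$ is written $S|\mathfrak E$. A *cycle* is a $j$-chain without boundary; for $j=0$ its coefficients must have sum zero. Put

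$$A(T)=\inf\{M(S):\partial S=T\},\qquad T_n=\sum_{i=1}^ng_i\Gamma_i.$$

On taking coordinates in $G$ we see that $A(T_n)=A(\boldsymbol\Gamma^n)$. Also $\|T_n\|\leqslant2\sum\|\Gamma_i\|$, and $|A(T)-A(T')|\leqslant A(T+T')$.

We use the following standard facts ((**4**), (**5**), (**16**), (**17**)).

(i) Lipschitz maps commute with $\partial$, and maps with Lipschitz constant 1 do not increase mass. A cycle $T$ in a ball of radius $D$ bounds a cone of mass at most $DM(T)$. Translation by $z$ changes $T$ by the boundary of a chain of mass at most $|z|M(T)$.

(ii) Let $S$ and $\partial S$ have finite mass, and let $u$ be a real function with Lipschitz constant 1. The slices $S_r=\partial(S|\{u<r\})+(\partial S)|\{u<r\}$ satisfy $\int_a^bM(S_r)\,dr\leqslant\|S\|\{a<u<b\}$. Slicing by almost every fibre of an orthogonal projection commutes with $\partial$, and the integral of the masses of these slices in a Borel set is at most the mass of the chain there.

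(iii) (The deformation theorem.) For $h>0$, a cycle $T$ equals $P+\partial U$, where $M(U)\leqslant ChM(T)$ and $P$ is made of $j$-faces of a cubical grid of side $h$ lying within $Ch$ of the support of $T$. The constant depends only on $k$, and not on $G$.

(iv) If $T=\partial S+V$ is polyhedral, there are polyhedral chains with $T=\partial S^m+V^m$ whose mass measures converge weakly, with their total masses, to $\|S\|$ and $\|V\|$. (Approximate $S$ and $V$ separately, and absorb the discrepancy, which is polyhedral and small in flat norm.)

Let $\mathfrak C(x,s)$ be the open coordinate cube with centre $x$ and side $s$, and let $\mathfrak B(x,r)$ be the open ball. For any open cube $\mathfrak C$ of side $s$ define

$$a(T,\mathfrak C)=\inf_S\{\|S\|(\mathfrak C)+s\|T+\partial S\|(\mathfrak C)\},\qquad a_s(T,x)=s^{-k}a(T,\mathfrak C(x,s)), \tag{9}$$

where $S$ and $\partial S$ have finite mass. We call the expression in braces the *cost* of $S$. The quantity $a$ is a local form of the flat norm. It depends only on $T|\mathfrak C$, and

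$$|a(T,\mathfrak C)-a(T',\mathfrak C)|\leqslant a(T+T',\mathfrak C)\leqslant s\|T+T'\|(\mathfrak C). \tag{10}$$

It is unaltered by permuting the labels. It is also unaltered by discarding an unused $g_i$ $(i\geqslant1)$ from the basis, since deleting that coordinate increases no norm.

Random contours are understood to be measurable for the flat norm. Then $\|\Gamma\|$ is measurable, by lower semicontinuity on open sets. So is $\tau_x$, which is obtained as a limit from the second moments of $\|\Gamma\|$ in small balls. By (i), $A(T)$ and $a_s(T,x)$ are continuous functions of $x$ and of the cycle $T$ within any ball.

The argument runs as follows. Since the norm on $G$ is bounded, a face of a grid can serve any number of contours at a bounded price. This standard observation gives (3). For points one would next join up the solutions in small cubes by a few extra segments. Surfaces in adjacent cubes, however, disagree along whole edges. We trim them so that the total disagreement is a cycle of small mass, and span that cycle by a second use of (3). Thus $A$ is nearly the integral of the local quantity $a_s$. This combines the free-boundary functionals of (**10**), Rhee's continuity inequality (**12**), and the slicing device familiar in the calculus of variations.

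We then take $s$ to be a large multiple of $n^{-1/c}$. In almost every cube of this size the contours resemble a Poisson process of flats, and the mean is found by passing to this local limit, in the spirit of (**2**). Different cubes are dependent, because one contour traverses many of them. The passage from the mean to probability one therefore uses the independence of the contours themselves. Lemmas 1 to 6 prove (3) and (6), Lemmas 7 and 8 treat the special cases, and Lemmas 9 and 10 concern the constants.

## APPENDIX

The letter $C$ denotes constants which may change from line to line. They never depend on $n$ or $G$.

LEMMA 1. *If the cycle $T$ lies in a ball of radius $D$, then*

$$A(T)\leqslant CD^{k/c}[M(T)]^q. \tag{1·1}$$

*For every Lebesgue set $\mathfrak E$ and $0<h\leqslant s$,*

$$\int_{\mathfrak E}a_s(T,x)\,dv\leqslant ChM(T)+Ch^{1-c}v(\mathfrak E). \tag{1·2}$$

*The constants depend only on $k$.*

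Write $T=P+\partial U$ as in (iii). The cycle $P$ lies in a box of the grid of side at most $C(D+h)$. This box is contractible, so $P=\partial W$ for a chain $W$ made of its $(j+1)$-faces. Every coefficient of $W$ has norm at most 2. Counting faces, we find that $W$ has mass at most $Cs^kh^{1-c}$ in any cube of side $s\geqslant h$.

Use $S=U+W$ in (9). Since $\int s^{-k}\|U\|(\mathfrak C(x,s))\,dv=M(U)$, we obtain (1·2). For $h\leqslant D$ we also obtain

$$A(T)\leqslant ChM(T)+CD^kh^{1-c}.$$

If $M(T)\geqslant D^j$, the choice $h^c=D^k/M(T)$ gives (1·1). Otherwise the cone gives $A(T)\leqslant DM(T)\leqslant D^{k/c}[M(T)]^q$.

LEMMA 2. *If the cycle $T$ lies in a ball of radius $D$, and if $s\leqslant D$ and $0<\eta<1$, then*

$$0\leqslant A(T)-\int a_s(T,x)\,dv\leqslant CD^{k/c}\Big\{\eta M(T)+\frac{A(T)}{\eta s}\Big\}^q. \tag{2·1}$$

Whenever $\partial S=T$ we have

$$a_s(T,x)\leqslant s^{-k}\|S\|(\mathfrak C(x,s)). \tag{2·2}$$

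Integration gives the first inequality.

For the second, take a grid of open cubes $\mathfrak C_m$ of side $s$. For each cube choose a chain $S_m$ whose cost $e_m$ is nearly $a(T,\mathfrak C_m)$, taking $S_m=0$ if the cube misses the support of $T$. By (ii), applied to the distance from the centre in the maximum norm, there is a concentric cube $\mathfrak C_m'$, of side between $(1-\eta)s$ and $s$, for which

$$Z_m=\partial(S_m|\mathfrak C_m')+(\partial S_m)|\mathfrak C_m'\quad\text{has}\quad M(Z_m)\leqslant2(\eta s)^{-1}\|S_m\|(\mathfrak C_m).$$

Let $S=\sum S_m|\mathfrak C_m'$. The cycle left unspanned is

$$T+\partial S=T\Big|\Big(\bigcup\mathfrak C_m'\Big)^{\!\complement}+\sum(T+\partial S_m)|\mathfrak C_m'+\sum Z_m.$$

It lies in a ball of radius $CD$. Its mass is at most $\|T\|(\mathfrak F)+2(\eta s)^{-1}\sum e_m$, where $\mathfrak F$ is the complement of the concentric cubes of side $(1-\eta)s$. Apply (1·1) to this cycle and let each $e_m$ tend to its infimum. With $\Sigma=\sum a(T,\mathfrak C_m)$, the result is

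$$A(T)\leqslant\Sigma+CD^{k/c}\{\|T\|(\mathfrak F)+2(\eta s)^{-1}\Sigma\}^q. \tag{2·3}$$

Now average over the translations of the grid. The mean of $\Sigma$ is $\int a_s\,dv\leqslant A(T)$, and that of $\|T\|(\mathfrak F)$ is at most $k\eta M(T)$. Since $q<1$, Jensen's inequality gives (2·1).

LEMMA 3. *Let $\lambda$ be a finite measure on the directions, of total mass $|\lambda|$. Let $\Xi$ be the Poisson process of flats $z+\tau$ with intensity $\lambda(d\tau)\,dz$, $z\in\tau^\perp$, the flats being labelled in the same way as contours. Put $b_L(\lambda)=\mathscr Ea_L(\Xi,0)$. Then*

$$b(\lambda)=\lim_{L\to\infty}b_L(\lambda)=\sup_Lb_L(\lambda)\leqslant C|\lambda|^q \tag{3·1}$$

*exists, is invariant under rotations, and satisfies $b(t\lambda)=t^qb(\lambda)$.*

We define $\beta$ to be the restriction of $b$ to probability laws.

If a cube contains disjoint smaller cubes, the cost of any chain in the large cube is at least the sum of its costs in the small ones. Cubes of side $L$, in any fixed orientation, can be packed so as to fill all but a vanishing proportion of $\mathfrak C(0,L')$ as $L'\to\infty$. Since $\Xi$ is stationary,

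$$\liminf_{L'\to\infty}b_{L'}(\lambda)\geqslant b_L(\lambda')$$

for every $L$ and every rotation $\lambda'$ of $\lambda$. Hence the limit exists, equals the supremum, and is invariant.

Let $\mathfrak B=\mathfrak B(0,kL)$. The expected number of flats meeting $\mathfrak B$ is $C|\lambda|L^c$. Each is the edge of a half-flat of dimension $j+1$. Replace it by the boundary of the part of that half-flat in $\mathfrak B$. This is a contour of measure at most $CL^j$ which agrees with the flat inside $\mathfrak B$. By (1·1) and Jensen's inequality,

$$b_L(\lambda)\leqslant CL^{-k}L^{k/c}(|\lambda|L^k)^q=C|\lambda|^q.$$

Finally, magnification by $r=t^{1/c}$ changes the intensity $t\lambda$ into $\lambda$ and multiplies costs by $r^{j+1}$. Hence $b_L(t\lambda)=r^{c-1}b_{rL}(\lambda)=t^qb_{rL}(\lambda)$.

LEMMA 4. *Suppose that the contours lie in a fixed ball. Fix $L\geqslant1$, and put $\epsilon=n^{-1/c}$, $s=L\epsilon$. Then*

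$$\int\big|n^{-q}\mathscr Ea_s(T_n,x)-b_L(p(x)\nu_x)\big|\,dv\to0\quad\text{as}\quad n\to\infty. \tag{4·1}$$

In this proof constants may depend on $L$. The function $f_n(x)=n^{-q}\mathscr Ea_s(T_n,x)$ vanishes outside a fixed bounded set. By (1·2) with $h=t\epsilon$, $0<t\leqslant1$,

$$\int_{\mathfrak E}f_n\,dv\leqslant Ct\,\mathscr EM(\Gamma_1)+Ct^{1-c}v(\mathfrak E).$$

Thus the $f_n$ are uniformly integrable. It is enough to show that every subsequence has a further subsequence along which $f_n(x)\to b_L(p(x)\nu_x)$ almost everywhere.

Write $\rho=kL$, $\mathfrak C=\mathfrak C(0,L)$ and $\mathfrak B=\mathfrak B(0,\rho)$. A superscript $x$ will denote the image under $y\mapsto(y-x)/\epsilon$. Since $\epsilon^{1-c}=n^q$,

$$f_n(x)=L^{-k}\mathscr Ea(T_n^x,\mathfrak C). \tag{4·2}$$

If $\gamma$ is a contour, a flat or the empty set, put $\gamma[f]=\int_\gamma f(z,\tau_z)\,dv_j$, and let

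$$\Delta(\gamma,\gamma')=a(\gamma+\gamma',\mathfrak C)+\sup_f|\gamma[f]-\gamma'[f]|.$$

Here $a$ is formed with coefficients in $\mathbb Z_2$, and $f(z,\tau)$ runs over the functions which vanish for $z\notin\mathfrak B$ and have bound and Lipschitz constant at most 1. By (10), $\Delta(\gamma,\emptyset)\leqslant C\|\gamma\|(\mathfrak B)$.

Let $F_y=y+\tau_y$ be the tangent flat of $\Gamma=\Gamma_1$ at $y$, and let $\omega_m$ be the volume of the unit $m$-ball. Given $\delta>0$, call $y$ *regular* if

$$\|\Gamma\|(\mathfrak B(y,\epsilon))\geqslant\tfrac12\omega_j\epsilon^j,\qquad\Delta(\Gamma^x,F_y^x)\leqslant\delta\quad\text{whenever}\quad|x-y|<\rho\epsilon.$$

Almost every $y\in\Gamma$ is regular for all small $\epsilon$. Indeed, by rectifiability and the density theorems (**4**), almost every $y$ lies on a $C^1$ manifold $N$ such that $\Gamma+N$ has measure $o(r^j)$ in $\mathfrak B(y,r)$. The tangents of $\Gamma$ and $N$ agree almost everywhere on their intersection. On bounded sets $N^y$ is a graph over $\tau_y$ tending to zero in $C^1$, and projecting it on to $\tau_y$ sweeps out a vanishing area. Both conditions follow. If $\Gamma'$ is the set of irregular points, dominated convergence gives $\mathscr EM(\Gamma')\to0$. We may therefore let $\delta=\delta_n$ tend to zero so slowly that this remains true.

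Fix $x$. If the regular points in $\mathfrak B(x,\rho\epsilon)$ have positive measure, choose one of them, $y$, at random according to that measure, and put $F=F_y^x$. Otherwise let $F$ be empty. In either case

$$\Delta(\Gamma^x,F)\leqslant C\epsilon^{-j}\{\delta\|\Gamma\|(\mathfrak B(x,2\rho\epsilon))+\|\Gamma'\|(\mathfrak B(x,\rho\epsilon))\}.$$

Since $n\epsilon^{k-j}=1$, integration over $x$ gives

$$\int n\,\mathscr E\Delta(\Gamma^x,F)\,dv\leqslant C\{\delta\,\mathscr EM(\Gamma)+\mathscr EM(\Gamma')\}\to0.$$

On passing to a subsequence we have, for almost all $x$,

$$n\,\mathscr E\Delta(\Gamma^x,F)\to0. \tag{4·3}$$

Next apply Lebesgue's differentiation theorem to the measures $\{\int\psi\,d\nu_y\}\mu(dy)$, for a countable dense set of continuous functions $\psi$ of direction. It shows that, for almost all $x$ and all continuous $f$ of compact support,

$$n\,\mathscr E\Gamma^x[f]=\epsilon^{-k}\iint f\Big(\frac{y-x}\epsilon,\tau\Big)\nu_y(d\tau)\mu(dy)\to p(x)\iint f(z,\tau)\,\nu_x(d\tau)\,dz. \tag{4·4}$$

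Take $x$ satisfying (4·3) and (4·4), and let $\Lambda$ be the intensity in Lemma 3 for $\lambda=p(x)\nu_x$. The last member of (4·4) is $\int H[f]\,\Lambda(dH)$. Hence $n\,\mathscr EF[f]$ has this limit for every Lipschitz $f$ vanishing outside $\mathfrak B$.

Let $\chi(z)=\max(\rho-|z|,0)$, and let $\psi$ now be a Lipschitz function of flats, with compact support among those meeting $\mathfrak B$. The function

$$f(z,\tau)=\chi(z)\,\psi(z+\tau)\Big/\int_{z+\tau}\chi\,dv_j$$

is Lipschitz and has $H[f]=\psi(H)$ for every flat $H$. Therefore $n\,\mathrm{prob}(F\in\cdot\,)$ converges weakly to $\Lambda$ on the flats meeting $\mathfrak B(0,\frac12\rho)$, a set whose boundary is $\Lambda$-null. This ball contains $\mathfrak C$.

Construct $F_1,\ldots,F_n$ independently in this way from $\Gamma_1,\ldots,\Gamma_n$. By (10) and (4·3),

$$\mathscr E\Big|a(T_n^x,\mathfrak C)-a\Big(\sum g_iF_i,\mathfrak C\Big)\Big|\leqslant2n\,\mathscr E\Delta(\Gamma^x,F)\to0.$$

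The $F_i$ meeting $\mathfrak B(0,\frac12\rho)$ converge in law to the corresponding Poisson process. Their number is binomial with bounded mean, and so has bounded second moment. For a given number of flats, $a$ is symmetric and is at most $C$ times that number. It is also continuous, because a small motion of a flat sweeps out a small area near $\mathfrak C$. Its expectation therefore tends to $L^kb_L(p(x)\nu_x)$, and (4·2) completes the proof.

LEMMA 5. *If the contours lie in a fixed ball,* (6) *holds with probability one.*

Keep $s=Ln^{-1/c}$. For a measurable function $\phi$ with $0\leqslant\phi\leqslant1$, put

$$Y_n=n^{-q}\int\phi(x)\,a_s(T_n,x)\,dv.$$

By (10), deleting $\Gamma_i$ changes $Y_n$ by at most $2LM(\Gamma_i)/n$. Let $Y_n'$ be the value obtained when all contours of measure exceeding $K$ are deleted. Replacing one contour changes $Y_n'$ by at most $4LK/n$. The bounded-difference inequality (**8**) gives

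$$\mathrm{prob}\{|Y_n'-\mathscr EY_n'|>t\}\leqslant2\exp(-nt^2/8L^2K^2),$$

so $Y_n'-\mathscr EY_n'\to0$ with probability one. Both $\mathscr E|Y_n-Y_n'|$ and, by the strong law, $\limsup|Y_n-Y_n'|$ are at most $2L\,\mathscr E[M(\Gamma_1);M(\Gamma_1)>K]$. Letting $K\to\infty$ and using Lemma 4, we obtain

$$Y_n\to\int\phi(x)\,b_L(p(x)\nu_x)\,dv \tag{5·1}$$

with probability one.

The strong law and (1·1) give $M(T_n)\leqslant Cn$ and $A(T_n)\leqslant Cn^q$ for all large $n$, where $C$ now depends on the law of the contours but not on $L$. Thus $A(T_n)/s\leqslant Cn/L$. Take $\phi=1$, and use Lemma 2 with $L>1$ and $\eta=L^{-\frac12}$. We find

$$\limsup_{n\to\infty}\Big|n^{-q}A(T_n)-\int b_L(p\nu_x)\,dv\Big|\leqslant CL^{-q/2}.$$

Let $L\to\infty$ through the integers. By Lemma 3 the integrand tends to $\beta(\nu_x)p^q$, and it is dominated by $Cp^q$, which is integrable over the ball.

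LEMMA 6. *Under* (5), *equation* (6) *holds with probability one. With probability one also, every sequence of chains with $\partial S_n=T_n$ and $M(S_n)=A(T_n)+o(n^q)$ satisfies $n^{-q}\|S_n\|\to\beta(\nu_x)p^q\,dv$ weakly.*

Put $\mu_m=\mu\{|x|>2^m\}$. Condition (5) says that $\sum_{m\geqslant0}2^{mk/c}\mu_m^q<\infty$. Hölder's inequality on the shells $2^m<|x|\leqslant2^{m+1}$ then shows that $\int p^q\,dv<\infty$.

Let $R_m$ be the nearest-point map on to the ball $|x|\leqslant2^m$. The contour $R_m\Gamma_i$ agrees with $\Gamma_i$ in the open ball, and the rest of it lies on the sphere, which has volume zero. By Lemma 5,

$$n^{-q}A(R_mT_n)\to\int_{|x|<2^m}\beta(\nu_x)p^q\,dv \tag{6·1}$$

with probability one. Let

$$X_m=\sup_nn^{-1}\sum_{i=1}^n\|\Gamma_i\|\{|x|>2^m\}.$$

The cycle $R_{m+1}T_n+R_mT_n$ lies in a ball of radius $2^{m+1}$ and has mass at most $4nX_m$. Since $R_mT_n=T_n$ for large $m$, (1·1) gives

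$$\sup_nn^{-q}|A(T_n)-A(R_mT_n)|\leqslant C\sum_{r\geqslant m}2^{rk/c}X_r^q. \tag{6·2}$$

The maximal inequality for averages gives $\mathrm{prob}(X_r>t)\leqslant\mu_r/t$, whence $\mathscr EX_r^q\leqslant\mu_r^q/(1-q)$. The series in (6·2) therefore converges with probability one. Letting $m\to\infty$ in (6·1) and (6·2) proves (6).

Now let $\phi$ be continuous with compact support, $0\leqslant\phi\leqslant1$. For large fixed $m$, replacing $T_n$ by $R_mT_n$ does not alter $Y_n$, so (5·1) still holds. By (2·2) and the uniform continuity of $\phi$,

$$Y_n\leqslant n^{-q}\int\phi\,d\|S_n\|+o(1).$$

Letting $n$ and then $L$ tend to infinity, we get

$$\liminf_{n\to\infty}n^{-q}\int\phi\,d\|S_n\|\geqslant\int\phi\,\beta(\nu_x)p^q\,dv.$$

With probability one this holds for a countable dense family of $\phi$, and hence for all. The total masses converge by (6), and weak convergence follows.

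LEMMA 7. *Let $j=0$. If $\Gamma_i=\{O\}+\{P_i\}$, then $A^{\rm t}=l(O,P_1,\ldots,P_n)$ and $A^{\rm s}$ is the length of the shortest network connecting these points. For any contours, $A^{\rm f}$ is the length of the shortest matching of the points of $\sum\Gamma_i$.*

Apply (iv) with $V=0$. A 0-chain of mass less than 1 vanishes, so $V^m=0$ for large $m$. We may therefore restrict (2) to finite graphs of straight segments. In a graph with boundary $\Gamma_i$, the only vertices of odd degree are $O$ and $P_i$, and these must lie in one component. This proves the statement on $A^{\rm s}$. The statement on $A^{\rm f}$ follows on decomposing a graph into circuits and paths which pair off its odd vertices.

Given $S_0,\ldots,S_n$ as in the definition of $A^{\rm t}$, take the edges of $S_0$ once and all the other edges twice. Every degree is then even, and an Euler circuit of the component of $O$ visits every $P_i$. Hence $l\leqslant A^{\rm t}$. Conversely, given a tour, let $S_0$ be the whole tour and $S_i$ its portion from $O$ to $P_i$, each reduced modulo 2. Almost every point of the tour outside $S_0$ is traversed at least twice, so $A^{\rm t}\leqslant l$.

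For points in a bounded set the depot adds only $O(1)$ to the tour, and it adds only an atom to $\mu$. Thus (6) contains (1).

LEMMA 8. *Let $k\geqslant3$, $j=1$, and let the independent points $P_i$ have a common density on a bounded set. Then* (6) *holds with probability one for $A^{\rm f}$ of the polygon $\Pi_n=P_1P_2\ldots P_nP_1$, with the $p$ and $\nu_x$ of the segment $P_1P_2$.*

Fix $m\geqslant3$, divide the points into consecutive blocks of $m$, and let $\Gamma_i$ be the closed polygon on the $i$th block. These contours are independent. With probability one no two sides overlap in positive length, so (4) gives them the density $mp$ and the same laws $\nu_x$.

Let $T$ be the sum of the first $[n/m]$ of them. By Lemma 5, $n^{-q}A(T)$ tends to the integral in (6). The cycle $\Pi_n+T$ has mass at most $C(n/m+m)$. By (1·1),

$$\limsup_{n\to\infty}n^{-q}|A(\Pi_n)-A(T)|\leqslant Cm^{-q},$$

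and $m$ is arbitrary.

LEMMA 9. *The bounds* (8) *hold, the lower one being doubled for $A^{\rm t}$. If $\nu$ is concentrated on one direction, $\beta(\nu)$ is the constant for $j=0$ in $c$ dimensions.*

The upper bound is (3·1). Take the process $\Xi$ with $\lambda=\nu$, and let $\mathfrak C=\mathfrak C(0,L)$, $L\geqslant1$. Consider the points $y$ of the flats which lie in $\mathfrak C$ at distance more than $L^{\frac12}$ from its boundary. Let $d(y)$ be the distance from $y$ to the other flats. Erect at $y$ the open $c$-dimensional disc normal to its flat, of radius $r(y)=\frac12\min(d(y),L^{\frac12})$. These discs are disjoint and lie in $\mathfrak C$.

Given $S$, slice $S$ and $V=\Xi+\partial S$ by the normal spaces of the $i$th flat. For almost every $y$ there are two possibilities. The slice of $V$ may have a point in the disc, and this contributes at least $L\geqslant|g_i|r(y)$ to the cost. Otherwise the slice of $S$ is a 1-chain whose only boundary in the disc is $y$, with coefficient $g_i$. Its coefficients on almost every smaller sphere about $y$ then have sum $g_i$, so its mass in the disc is at least $|g_i|r(y)$. By (ii), the cost of $S$ is at least $|g_1|\int r(y)\,dv_j$, the integral extending over all the points considered.

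Seen from a point of one flat, the other flats form a copy of $\Xi$, by Mecke's formula. Hence $\mathrm{prob}(d>t)=\exp(-\omega_ct^c)$. Taking expectations and letting $L\to\infty$, we obtain

$$\beta(\nu)\geqslant\tfrac12|g_1|\int_0^\infty\exp(-\omega_ct^c)\,dt=\tfrac12|g_1|\,(1/c)!\,\omega_c^{-1/c}.$$

Here $\omega_c=\pi^{c/2}/(\frac12c)!$, and $|g_1|$ is 2 for $A^{\rm t}$ and 1 otherwise.

For a single direction we may rotate so that $\Xi$ is the product of a coordinate $j$-space and a unit Poisson process of points in $c$ dimensions. Then $a(\Xi,\mathfrak C)$ is exactly $L^j$ times the corresponding quantity for the points. Taking products gives one inequality, and slicing gives the other.

LEMMA 10. *Let $k=3$, $j=1$, $A=A^{\rm f}$, and let $\beta_0$ be the constant for parallel lines. Then $\beta(\nu)>\beta_0$ for some $\nu$.*

Give the points $x$ of a unit Poisson process in the plane independent velocities $u$, uniform on the unit disc. Let $\Xi$ consist of the lines $\{(x+\theta zu,z):-\infty<z<\infty\}$, where $0<\theta<1$. This is a process of the kind in Lemma 3, with $|\lambda|\leqslant(1+\theta^2)^{\frac12}$, and each horizontal section $\Xi_z$ is a unit Poisson process. We shall find $c_0>0$ such that, for every $K\geqslant1$ and all sufficiently small $\theta$,

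$$b(\lambda)\geqslant\beta_0+c_0K\theta^2. \tag{10·1}$$

Since $\beta(\lambda/|\lambda|)\geqslant(1+\theta^2)^{-\frac14}b(\lambda)$, a large $K$ then proves the lemma. The reason for (10·1) is that the sections of the film must from time to time change partners.

A *cell* is a cylinder $\mathfrak D\times I$, where $\mathfrak D$ is a closed disc of radius 20 and $I$ is an interval of length $1/\theta$. Take the centre of $\mathfrak D$ as origin, and let $t\in[0,1]$ be $\theta$ times the height above the base. Call the cell *critical* if exactly three lines meet it, and their sections $x_1,x_2,x_3$ stay within $\frac13\kappa$ of

$$(-\tfrac1{10},0),\qquad(\tfrac1{10},0),\qquad(\tfrac45t-\tfrac25,\kappa)$$

respectively. Here $\kappa$ is a small absolute constant. The probability that a cell is critical is positive and independent of $\theta$. In a critical cell the three points stay at least $\frac13\kappa$ apart, and each comes at some height within $2\kappa$ of the mid-point of the other two.

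Let $S$ be polyhedral and $V=\Xi+\partial S$. Let $\alpha$ be the inclination of $S$ to the horizontal, and $S_z$ its slice at height $z$. Let $e(z)$ be the supremum of the amounts by which $S_z$ can be shortened by adding a cycle in $\mathfrak D$. Define the *waste* in the cell by

$$w=\int_{\mathfrak D\times I}(1-\sin\alpha)\,d\|S\|+\int_Ie(z)\,dz+\|V\|(\mathfrak D\times I). \tag{10·2}$$

We claim that $w>K\theta$ in every critical cell when $\theta$ is small. Suppose the contrary. In what follows the constants implied by $O$ depend only on $K$.

The heights at which $e(z)>\theta$, or at which $V$ meets the cell, have measure at most $2K$. Avoiding these and the heights of vertices, select heights which divide $I$ into intervals of length at most $5K$. At a selected height, $S_z|\mathfrak D$ consists of circuits and of paths which pair off $x_1,x_2,x_3$ and certain points of the circumference. Delete the circuits and replace each path by its chord. The resulting system of chords $\sigma$ cannot be shortened by more than $\theta$ by pairing its ends differently. For small $\theta$ this has three consequences.

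(*a*) Exactly one $x_i$ is joined to the circumference. By parity the alternative is that all three are. Two of the far ends would then subtend at most $120^\circ$ at the centre, and re-pairing would replace a length of at least 38 by at most $2+20\sqrt3<37$.

(*b*) This exceptional point, say $x_1$, is not within $3\kappa$ of the mid-point of the other two. For suppose first that it is the mid-point. Let $y$ be its partner, and put $d=|x_1-x_2|$, so that $d\geqslant\frac1{20}$. The two re-pairings show that $|x_2-y|$ and $|x_3-y|$ are both at least $|x_1-y|+d-\theta$. This contradicts

$$|x_2-y|^2+|x_3-y|^2=2|x_1-y|^2+2d^2$$

by a fixed margin. The contradiction therefore survives a displacement of $3\kappa$, if $\kappa$ has been chosen small enough.

(*c*) There is an absolute $\delta>0$ such that no chord other than its own passes within $\delta$ of any $x_i$. Suppose first that a chord $yy'$ passes through $x_i$, whose partner is $y''$. Then $x_i$ cannot lie on both $yy''$ and $y'y''$, so one of the two re-pairings is strictly shorter. The gain is a continuous function of the four ends, and $y,y',y''$ are at least $\frac13\kappa$ from $x_i$. Compactness gives $\delta$, which we take less than $\frac13\kappa$.

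We now compare the systems $\sigma,\sigma'$ at consecutive selected heights. For almost every $z$,

$$\|S_z\|(\mathfrak D)\leqslant e(z)+C\{1+N(z)\},$$

where $N(z)$ counts the points of $V$ in the cell at that height. This is because $S_z|\mathfrak D$ could be replaced by arcs of the circumference and one segment from each interior end. By (10·2), the area of $S$ in the cell between the two heights is thus $O(1)$. Since $\cos^2\alpha\leqslant2(1-\sin\alpha)$, Schwarz's inequality shows that its horizontal projection has area $O(\theta^{\frac12})$. The corresponding parts of $\Xi$ and $V$ project to length $O(\theta)$.

At a selected height, each path exceeds its chord in length by at most $\theta$, and so lies within $O(\theta^{\frac12})$ of it. The paths have total length $O(1)$, so straightening them sweeps out area $O(\theta^{\frac12})$. The circuits have total length at most $\theta$. Altogether, in the interior of $\mathfrak D$,

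$$\sigma+\sigma'=\partial U+V', \tag{10·3}$$

where $U$ and $V'$ have mass $O(\theta^{\frac12})$ there.

By (*c*), each system is a single radius near $x_i$. Translate $\sigma'$ by $O(\theta)$ so that the two positions of $x_i$ coincide; (10·3) persists near that point. On almost every circle about $x_i$ which misses $V'$ and has radius less than $\frac12\delta$, $U$ contains one of the two arcs between the radii. The angle between the radii is therefore $O(\theta^{\frac12})$.

It follows that the exceptional point is the same in $\sigma$ and $\sigma'$. Otherwise the exceptional point of $\sigma'$ was joined in $\sigma$ to another $x_i$. Its chord to the circumference in $\sigma'$ would pass within $O(\theta^{\frac12})$ of that $x_i$, contrary to (*c*). So one point is exceptional at every selected height. But at some selected height it is within $3\kappa$ of the mid-point of the others, contrary to (*b*). The claim is proved.

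Finally, by (iv) there is a polyhedral $S$ whose cost in $\mathfrak C(0,L)$ is at most $a(\Xi,\mathfrak C(0,L+1))+1$. Place $(1+o(1))\theta L^3/41^2$ disjoint cells in this cube, and let $\mathfrak Q$ be its horizontal section. The area of $S$ in the cube is the integral of the lengths of its slices, plus $\int(1-\sin\alpha)\,d\|S\|$. The shortenings of a slice in different cells can be made simultaneously. Hence

$$(1+L^{-1})\{a(\Xi,\mathfrak C(0,L+1))+1\}\geqslant\int_{-L/2}^{L/2}a(\Xi_z,\mathfrak Q)\,dz+K\theta N^*,$$

where $N^*$ is the number of critical cells; the term $L^{-1}$ pays for the last term of (10·2). Take expectations, divide by $L^3$, and let $L\to\infty$. By Lemmas 3 and 9 this gives (10·1), with $c_0$ equal to $41^{-2}$ times the probability that a cell is critical.
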